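# Tight Size Bounds for Parameter Learning with Partial Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial compilation shrinks the arithmetic circuits used in neurosymbolic learning by replacing sub-circuits with approximate counts. These counts stay fixed while the parameters move. We determine how small such a circuit can be if its gradient only has to be accurate, up to a small additive constant, near the initial parameters. We consider DPLL-style circuits over $n$ trainable Boolean variables, with probabilities as constants, and let each logit move by at most $\sqrt{8\alpha\ln n/n}$ for a fixed $\alpha>0$. The optimal worst-case size is $2^{n^{\alpha+o(1)}}$ for $\alpha\le1$ and $2^{(1-1/\alpha+o(1))n}$ for $\alpha>1$. The lower bounds are unconditional and use polynomial-size queries, on which circuits with a smaller exponent are asymptotically no better than a constant. The upper bounds hold for every query and concern size, not compilation time.

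**Keywords:** Model Counting · Knowledge Compilation · Lower Bounds

## 1 Introduction

Many neurosymbolic systems compile a probabilistic query into an arithmetic circuit (AC) once, and then differentiate this circuit at every training step. When the exact circuit is too large, Dierckx, Dubray and Nijssen [6] propose to compile it *partially*. Their search stops at subformulas without trainable variables and stores an approximate weighted model count (WMC) there. They bound the effect of these approximations on the gradient.

However, this bound says nothing about size: with $n$ trainable variables, the search may still visit all $2^n$ assignments. Two relaxations could help. A compiler could also approximate subformulas that contain trainable variables, which is needed to learn all the parameters, a goal left open in [6]. It could also aim for accuracy only near the current parameters, and recompile when they have moved.

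In this work, we determine the worst-case gain from both relaxations together, for additive error and for DPLL-style circuits whose constants are probabilities. There is a sharp threshold when each logit may move by $\sqrt{8\ln n/n}$. Up to this radius, every query has a partial circuit of subexponential size. At any larger constant multiple of it, exponential size is necessary, and we find the exact exponent. The threshold tends to zero with $n$. On any neighbourhood of fixed radius, the exponent of plain enumeration cannot be improved.

## 2 Related Work

Several recent methods approximate the compiled circuit. Pairs of lower- and upper-bound ACs give gradients of bounded error [7], and tensor trains compress the factors of a formula [1]. On the negative side, Maene et al. [12] show that approximating WMC derivatives with relative error is NP-hard. We borrow their use of an extra variable to turn a count into a derivative. With additive error, a single derivative is easy to estimate by sampling, so the difficulty studied here comes from reusing one circuit.

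Exponential lower bounds are known for exact compilation [2,3]. De Colnet and Mengel [4] prove $2^{\Omega(n)}$ bounds for deterministic decomposable circuits (d-DNNFs) that approximate a Boolean function, and Leland and Choi [11] treat approximation in total variation. These results allow more general deterministic sums than ours, but require the circuit to be close to its target in $L_1$ distance. We only require it to reproduce expectations under nearby product distributions. Their bounds do not transfer: below our threshold, their hard functions also have subexponential circuits.

Our proof shows that small circuits cannot detect which of many slight biases is present, if any. The closest result of this kind that we know is by Dagan and Shamir [5]. For streams of identically distributed samples of near-minimal length, they show that memory must grow almost linearly with the number of hypotheses, provided the bias is small enough. Our bound for $\alpha<1$ has a similar form, but handles adaptive variable orders and product nodes. For $\alpha>1$, there are more hypotheses than input bits, and we determine the fraction of the input that must be remembered.

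We use several known techniques: rectangle decompositions [3], truncated likelihood ratios from channel resolvability [10], the energy increment of weak regularity lemmas [8,14], and decision diagrams for approximate partial sums [9]. The intuition that compressing a noisy codeword loses information needed near capacity comes from work on the relay channel [15].

## 3 The Size of Partial Circuits

This section defines the circuits and error measures, and then states the bounds.

**Problem Setting** A query $F$ has trainable variables $x\in\{-1,1\}^n$ and any number of variables with known distributions. Let $f(x)\in[0,1]$ be its WMC once $x$ is fixed. The parameters are logits $\theta\in\mathbb R^n$. Under $\mu_\theta$, the $x_i$ are independent and equal to $1$ with probability $w_i=1/(1+e^{-\theta_i})$. The probability of the query is $P_\theta[F]=\mathbb E_\theta f$. The *box* of radius $r$ around $\theta^\circ$ is $\{\theta:\|\theta-\theta^\circ\|_\infty\le r\}$, and we write
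$$r_\alpha=\sqrt{8\alpha\ln n/n}.$$

**Partial Circuits** A *partial circuit* is a rooted acyclic graph with four kinds of nodes. Here $\mathrm{var}(u)$ is the set of trainable variables occurring at or below node $u$.

- A *leaf* holds a real constant.
- A *decision node* on $x_i$ adds its two children with weights $w_i$ and $1-w_i$. Neither child contains $x_i$.
- A *mixing node* takes a fixed convex combination of two children. It represents branching on a known distribution.
- A *product node* multiplies two children with disjoint sets of trainable variables.

The *size* is the number of nodes. Selecting children according to $x$ at the decision nodes defines a function $g(x)$, and the circuit outputs $C(\theta)=\mathbb E_\theta g$. With Boolean trainable variables, the search traces of [6] take this form after a polynomial increase in size. We impose no relation between the circuit and the formula, so approximate caching, pruning and decomposition are all allowed. Branching on unweighted auxiliary variables is not part of the model.

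The *height* of a leaf is its absolute value. The height of a decision or mixing node is the maximum height of its children, and that of a product node is the product of their heights. A circuit whose constants are probabilities has height at most $1$. A circuit whose approximation nodes meet the error budgets of [6, Theorem 2] has height at most $1+\varepsilon$.

**Approximation Error** On a set of parameters, the *value error* is the maximum of $|C(\theta)-P_\theta[F]|$. The *gradient error* is the maximum of $\|\nabla C(\theta)-\nabla P_\theta[F]\|_\infty$. For every function $\varphi$,
$$\frac{\partial\,\mathbb E_\theta\varphi}{\partial\theta_i}=w_i(1-w_i)\big(\mathbb E_\theta[\varphi\mid x_i=1]-\mathbb E_\theta[\varphi\mid x_i=-1]\big).\tag{1}$$
The $\varepsilon$-approximate circuits of [6] satisfy $|g-f|\le\varepsilon$, so their gradient error is at most $\varepsilon/2$. The constant circuit $1/2$ has value error at most $1/2$ and gradient error at most $1/4$ on every query. Our main result gives the cost of improving on this constant.

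**Theorem 1.** *Fix $\alpha>0$, $B\ge1$ and $0<\eta<1/4$. Let $s_n(\alpha)$ be the least $s$ such that, for every query with $n$ trainable variables and every box of radius $r_\alpha$, some partial circuit of size at most $s$ and height at most $B$ has gradient error at most $\eta$ on the box. Then*
$$\log_2 s_n(\alpha)=\begin{cases}n^{\alpha+o(1)}&\text{if }\alpha\le1,\\[2pt] \left(1-\frac1\alpha+o(1)\right)n&\text{if }\alpha\ge1.\end{cases}$$
*The same holds for value error, with $0<\eta<1/2$. (Proof in Appendix A.4).*

Theorem 1 combines the next two results.

**Theorem 2.** *Fix $\alpha>0$ with $\alpha\ne1$, $B\ge1$ and $\tau>0$. There are queries $F_n$ and $F_n'$ of polynomial size, with $n$ trainable variables, for which the following holds. Consider any partial circuit of height at most $B$ and size at most $s$, where*
$$\log_2 s=\begin{cases}n^{\alpha-\tau}&\text{if }\alpha<1,\\ (1-1/\alpha-\tau)n&\text{if }\alpha>1.\end{cases}\tag{2}$$
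*On the box of radius $r_\alpha$ around $0$, its value error for $F_n$ is at least $1/2-o(1)$, and its gradient error for $F'_n$ is at least $1/4-o(1)$. (Proof in Appendix A.2).*

The query $F_n$ is monotone. It is a disjunction of $n^{\alpha+o(1)}$ cardinality constraints, each requiring that enough variables in a given set are true. The query $F'_n$ states that such a disjunction is equivalent to one further variable. Both are marginals of polynomial-size Bayesian networks with trainable roots and known deterministic tables.

**Theorem 3.** *For every query, centre $\theta^\circ$, $R>0$ and $0<\xi<1$, there is a partial circuit with value error at most $3\xi$ on the ball $\|\theta-\theta^\circ\|_2\le R$. It is an ordered decision diagram with leaves in $[0,1]$ and size at most $(n+1)W^K$, where*
$$W=\frac{2n(R\sqrt n+1)}{\xi}+1,\qquad K=\frac{2}{\xi^2}\exp\left(\frac{R^2}{8}+R\sqrt{\frac{\ln(1/\xi)}2}\right).$$
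*(Proof in Appendix A.3).*

This diagram merges partial assignments that agree on a list of linear statistics. Each leaf holds the probability of the query at $\theta^\circ$, conditioned on the values of these statistics.

## 4 Consequences for Learning

We use these bounds to answer three questions about partial compilation.

**I) Can a better compiler avoid enumerating the trainable variables?** Not in the worst case. Branching on all of them first gives $2^{n+1}-1$ nodes. A box of fixed radius around $0$ eventually contains the box of radius $r_\alpha$, for every $\alpha$. Hence, for every $\tau>0$, some polynomial-size queries require $2^{(1-\tau)n}$ nodes at bounded height, for any fixed gradient error below $1/4$. This applies to each circuit that a randomized compiler may return, so allowing a failure probability $\delta<1$ does not help.

**II) How far can the parameters move before recompiling?** The ball of radius $\sqrt{8\alpha\ln n}$ contains the box of radius $r_\alpha$, and Theorem 3 holds on balls, as does the gradient estimate of Appendix A.4. Thus, for $\alpha<1$, a subexponential circuit serves every training trajectory in this ball. For $\alpha>1$, accuracy on the whole ball can require exponential size. The critical Euclidean distance is therefore $\sqrt{8\ln n}$.

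**III) Is the bound on the height needed?** Yes, at least for $\alpha>1/2$. If leaves may hold importance weights instead of probabilities, the classical likelihood-ratio method [13] gives size $2^{O(\sqrt{n\ln n})}$ on the box of radius $r_\alpha$, for every fixed $\alpha$ (Appendix B). For $\alpha>1$, reading each approximation node as a probability thus has an exponential cost.

## 5 Conclusion

We determined the worst-case size exponent of bounded-height partial circuits that are accurate on a small box of parameters. Below the threshold, approximating subformulas with trainable variables gives subexponential size for every query. Well above it, the exponent of the method of [6] is already optimal. Three questions remain. We do not bound the time needed to find the circuits of Theorem 3. We do not know the threshold for general d-DNNFs or tensor trains. Finally, our results are asymptotic, and particular networks may admit much smaller circuits.

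## A Proof of the Theorems

For the lower bound, we select $N$ corners of the box. We show that the average output of a small circuit over these corners is close to its output at the centre (Lemma 5). We then give a query whose probability is close to $1$ at each of these corners and close to $0$ at the centre. Throughout, $n$ is sufficiently large, and asymptotic estimates are uniform over circuits, sets and indices.

### A.1 Auxiliary Results

Here we only assume that the radius $r$ satisfies $nr^2/8=(\alpha+o(1))\ln n$. Define
$$\ell=\ln n,\quad \lambda=\ell^{2/3},\quad \zeta=\ell^{-1/7},\quad t=r/2,\quad \rho=\tanh t,\quad D=nt^2/2,\quad N=\lfloor e^{D-3\lambda}\rfloor.$$
Thus $e^\lambda=n^{o(1)}$, while $e^D$ and $N$ are $n^{\alpha+o(1)}$. For $S\subseteq[n]$, put $D_S=|S|t^2/2$ and $\langle a,b\rangle_S=\sum_{i\in S}a_ib_i$.

Decreasing $\tau$ only strengthens Theorem 2. We therefore assume $\tau<\alpha$ if $\alpha<1$, and $\tau<1-1/\alpha$ if $\alpha>1$. Let $s$ be as in (2), and set
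$$(\beta,\gamma)=\begin{cases}\left(1-\frac{\tau}{2\alpha},\ \frac{\tau}{4\alpha}\right)&\text{if }\alpha<1,\\[2pt] \left(\frac1\alpha+\frac\tau3,\ \frac\tau3\right)&\text{if }\alpha>1,\end{cases}\qquad m=\lfloor\beta n\rfloor.$$
In both cases, $\beta+2\gamma\le1$. Fix also $\sigma\in(0,1/2)$ with binary entropy at most $\tau/8$.

Let $U=\mu_0$ be the uniform distribution. Given $c_j\in\{-1,1\}^n$, write $\mu_j$ and $\mathbb E_j$ for the distribution and expectation at the corner $\theta=rc_j$. Put $Z_j^S(a)=t\langle c_j,a\rangle_S$. On the variables of $S$, the density of $\mu_j$ with respect to $U$ is
$$L_j^S(a)=\prod_{i\in S}(1+\rho c_{j,i}a_i)=e^{Z_j^S(a)}(\cosh t)^{-|S|}.$$
We call $a\in\{-1,1\}^S$ *typical for $j$* if $|Z_j^S(a)-2D_S|\le\lambda$. Since $nt^4=o(1)$, we have $|S|\ln\cosh t=D_S+o(1)$ and $t\rho|S|=2D_S+o(1)$. In particular,
$$L_j^S(a)\le e^{D_S+\lambda+1}\quad\text{whenever $a$ is typical for $j$}.\tag{3}$$

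**Lemma 1.** *There are $c_1,\dots,c_N\in\{-1,1\}^n$ such that, with $c_0=(1,\dots,1)$:*

1. *$|\langle c_j,c_k\rangle|\le n/\ell^5$ for all $0\le j<k\le N$.*
2. *If $\alpha<1$, then $\|\sum_{j\in J}c_j\|_2^2\le2n|J|$ for every $J\subseteq[N]$.*
3. *If $\alpha>1$, then for every $S$ and all $a,b\in\{-1,1\}^S$ differing in at least $\sigma n$ positions, there are at most $2n+2e^{D-D_S-\sigma D}$ indices $j\in[N]$ for which both are typical.*

*Proof.* **Case** $\alpha<1$. Let $H$ be a power of two with $N<H\le2N$. Take the first $N+1$ rows of the Sylvester–Hadamard matrix of order $H$, and extend them periodically to length $n$. The rows are orthogonal on each full period. Hence their inner products have absolute value at most $H\le n/\ell^5$, and the squared norm in item 2 is at most $\lceil n/H\rceil H|J|\le2n|J|$.

**Case** $\alpha>1$. Choose the vectors independently and uniformly. Item 1 holds with probability $1-o(1)$ by Hoeffding's inequality and a union bound.

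Fix $S,a,b$ as in item 3. The vector $y=(a+b)/2$ has at most $|S|-\sigma n$ nonzero entries, so the expectation of $e^{t\langle c_j,y\rangle_S}$ is at most $e^{D_S-\sigma D}$. If $a$ and $b$ are typical for $j$, then $t\langle c_j,y\rangle_S\ge2D_S-\lambda$. By Markov's inequality, this has probability at most $p=e^{-D_S-\sigma D+\lambda}$.

The number $X$ of such indices satisfies $\mathbb Ee^X\le e^{2Np}$, so $\Pr[X\ge2Np+2n]\le e^{-2n}$. Moreover, $Np\le e^{D-D_S-\sigma D}$. There are at most $5^n$ triples $(S,a,b)$, and $5^ne^{-2n}=o(1)$. ∎

We fix these vectors and first study decision trees that read each variable at most once. A leaf is a pair $(S,a)$, giving the variables read and their values. Its probability under $\mu_j$ is $L_j^S(a)$ times its probability under $U$.

Under $\mu_j$, the quantity $Z_j^S(a)-t\rho|S|$ is the final value of a martingale that starts at $0$ and has at most $n$ increments, each of conditional variance at most $t^2$. Chebyshev's inequality gives
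$$\mu_j(\text{the leaf is not typical for }j)=O(D/\lambda^2)=O(\ell^{-1/3}).\tag{4}$$

**Lemma 2.** *Let $\varphi$ be computed by a decision tree of depth at most $d$ with values in $[-1,1]$. Then fewer than $2e^{dt^2/2+2\lambda}$ indices $j\in[N]$ satisfy $|\mathbb E_j\varphi-\mathbb E_U\varphi|>\zeta$.*

*Proof.* Otherwise, there is a set $J$ of at least $e^{dt^2/2+2\lambda}$ such indices whose deviations have the same sign. On the leaves, define
$$\Lambda(S,a)=\frac1{|J|}\sum_{j\in J}L_j^S(a)\,\mathbf 1[a\text{ is typical for }j].$$
By (4), $\mathbb E_U\Lambda=1-O(\ell^{-1/3})$. We now bound $\mathbb E_U\Lambda^2$.

Call $(j,k)$ *close on $S$* if $\langle c_j,c_k\rangle_S>n/\ell^2$. For fixed $j$ and $S$, let $M$ be the number of such $k$. Summing over them and using Cauchy–Schwarz and Lemma 1(1), we get
$$Mn/\ell^2\le\sqrt n\,\sqrt{Mn+M^2n/\ell^5}.$$
Hence $M\le2\ell^4$. Apply (3) to $L_k^S$, and note that $L_j^S$ has mean $1$ over the leaves under $U$. The terms in which $(j,k)$ is close on the set $S$ of the leaf then contribute at most
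$$\frac{2\ell^4e^{dt^2/2+\lambda+1}}{|J|}\le2\ell^4e^{1-\lambda}$$
to $\mathbb E_U\Lambda^2$. For the other terms, write
$$L_j^S(a)L_k^S(a)=\prod_{i\in S}(1+\rho^2c_{j,i}c_{k,i})\cdot\prod_{i\in S}\frac{(1+\rho c_{j,i}a_i)(1+\rho c_{k,i}a_i)}{1+\rho^2c_{j,i}c_{k,i}}.$$
When $(j,k)$ is not close on $S$, the first product is at most $e^{\rho^2n/\ell^2}=1+O(1/\ell)$. The second product is the likelihood ratio of the leaf under a product distribution that depends only on $j$ and $k$. It is therefore nonnegative with mean $1$ over all leaves.

It follows that $\mathbb E_U\Lambda^2\le1+O(1/\ell)$, and so $\mathbb E_U(\Lambda-1)^2=O(\ell^{-1/3})$. Using (4) again,
$$\frac1{|J|}\sum_{j\in J}\mathbb E_j\varphi=\mathbb E_U[\Lambda\varphi]+O(\ell^{-1/3})=\mathbb E_U\varphi+O(\ell^{-1/6}).$$
This contradicts the choice of $J$, because $\ell^{-1/6}=o(\zeta)$. ∎

The next lemma shows that merging many assignments loses the information of which corners they are typical for.

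**Lemma 3.** *There is a constant $\kappa>0$ with the following property. Let $m\le|T|\le m+\gamma n$, let $S=[n]\setminus T$, and let $A\subseteq\{-1,1\}^S$ have density at least $1/(sn^{\alpha+1})$. Let $p_j$ be the fraction of $A$ that is typical for $j$. Then at most $e^{D_T}n^{-\kappa}$ indices $j\in[N]$ satisfy $p_j>n^{-\kappa}$.*

*Proof.* **Case** $\alpha>1$. We have $|S|\ge(1-1/\alpha-2\tau/3)n$, so (2) gives $|A|\ge2^{\tau n/4}$. A Hamming ball of radius $\sigma n$ has at most $2^{\tau n/8}$ points. Two independent uniform elements of $A$ thus differ in fewer than $\sigma n$ positions with probability at most $2^{-\tau n/8}$.

The expected number of indices for which both are typical is $\sum_jp_j^2$. By Lemma 1(3),
$$\sum_jp_j^2\le2n+2e^{D_T-\sigma D}+N2^{-\tau n/8}.$$
Since $e^{D_T}\ge n^{1+\alpha\tau/3-o(1)}$, this is at most $e^{D_T}n^{-3\kappa}$ if $3\kappa<\min(\alpha\tau/3,\alpha\sigma)$. Dividing by $n^{-2\kappa}$ gives the claim.

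**Case** $\alpha<1$. Since $|S|\ge\gamma n$, every $a$ that is typical for $j$ satisfies $Z_j^S(a)\ge\gamma D$. Put $q=\lceil16/\gamma^2\rceil$ and $M=\lceil n^{\alpha-\tau}\rceil$. Draw $a^1,\dots,a^q$ independently and uniformly from $\{-1,1\}^S$. Let $X$ count the indices for which all of them are typical.

If these indices include a given set $J$ of size $M$, then
$$\sum_{k=1}^q\sum_{j\in J}Z_j^S(a^k)\ge qM\gamma D.$$
The left side is a weighted sum of independent signs. By Lemma 1(2), its squared weights add up to at most $2qMnt^2=4qMD$. Hoeffding's inequality bounds the probability of this event by $e^{-q\gamma^2MD/8}\le e^{-2MD}$. There are at most $N^M\le e^{MD}$ sets $J$, so $\Pr[X\ge M]\le e^{-MD}$.

The density of $A$ is at least $e^{-2M}$. Conditioned on all $q$ points lying in $A$, the probability that $X\ge M$ is thus at most $e^{-M(D-2q)}\le1/N$. The conditional expectation of $X$ is $\sum_jp_j^q$, so this sum is at most $M+1$. Hence at most $(M+1)n^{q\kappa}$ indices have $p_j>n^{-\kappa}$. Since $e^{D_T}\ge n^{\alpha-\tau/2-o(1)}$, any $\kappa$ with $(q+1)\kappa<\tau/2$ works. ∎

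**Lemma 4.** *Let $g$ be computed by a partial circuit without mixing nodes, of size at most $s$ and height at most $B$. Then $\{-1,1\}^n$ can be partitioned into at most $2s$ pieces $A\times\{-1,1\}^T$, where $T$ depends on the piece, $S=[n]\setminus T$ and $A\subseteq\{-1,1\}^S$. On each piece, $g(x)=h(x_S)\varphi(x_T)$ with $|h|\le B$ and $|\varphi|\le1$, and one of the following holds:*

- *Type I: $m\le|T|\le m+\gamma n$.*
- *Type II: $|T|>m$, and $T$ splits into two sets $T_1,T_2$ of size greater than $\gamma n$, such that $\varphi=\varphi_1(x_{T_1})\varphi_2(x_{T_2})$ with $|\varphi_1|,|\varphi_2|\le1$.*

*Moreover, some decision tree identifies the piece of each input while reading exactly the set $S$ of that piece.*

*Proof.* If the root has at most $m$ variables, use one piece, with a set $T$ of size $m$ containing them.

Otherwise, given $x$, walk down from the root. Follow $x$ at decision nodes. At product nodes, move to the child with more variables, breaking ties in a fixed way. Stop at the first edge $(u,v)$ with $|\mathrm{var}(u)|>m\ge|\mathrm{var}(v)|$. A piece consists of the inputs that stop at a given edge, and there are at most $2s$ edges.

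**Case** $u$ is a decision node on $x_i$. Fix a set $T$ of size $m$ with $\mathrm{var}(v)\subseteq T\subseteq\mathrm{var}(u)\setminus\{i\}$, and let $\varphi$ be the function of $v$. The piece has type I.

**Case** $u$ is a product node. Take $T=\mathrm{var}(u)$, and let $\varphi$ be the function of $u$. If its smaller child has at most $\gamma n$ variables, the piece has type I. Otherwise it has type II, with the functions of the two children as factors.

All variables tested by the walk lie outside $T$, so membership in the piece depends only on $x_S$. The siblings passed at product nodes before $u$ also have all their variables outside $T$. Let $h$ be the product of their functions. Then $g=h\varphi$ on the piece.

If $\varphi$ is identically zero, set all the factors to zero. Otherwise, rescale so that $\max|\varphi|=1$, and likewise for $\varphi_1$ and $\varphi_2$. Since $|g|\le B$, this gives $|h|\le B$ on $A$. The decision tree follows the walk and then reads the rest of $S$. ∎

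**Lemma 5.** *Every partial circuit of size at most $s$ and height at most $B$ satisfies*
$$\frac1N\sum_{j=1}^N\mathbb E_jg=\mathbb E_Ug+o(1).$$

*Proof.* We first remove the mixing nodes. Replace every node without trainable variables by a leaf holding its value. The two children of a product node now have no mixing node in common. Replace each mixing node, independently, by one child drawn according to its weights. By induction on the nodes, the resulting random function has expectation $g$. Neither size nor height increases. As the claim is linear in $g$, it suffices to prove it without mixing nodes.

Apply Lemma 4, and define $\bar g(x)=h(x_S)\,\mathbb E_U\varphi$ on each piece. Then $\mathbb E_U\bar g=\mathbb E_Ug$, and $\bar g/B$ is computed by a decision tree of depth at most $n-m$. By Lemma 2, all but $2e^{(1-\beta)D+2\lambda+1}=o(N)$ indices satisfy $|\mathbb E_j\bar g-\mathbb E_U\bar g|\le B\zeta$. The claim therefore holds for $\bar g$, and it remains to compare $g$ with $\bar g$.

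For a piece $\pi$, let $J_\pi=\{j\in[N]:|\mathbb E_j\varphi-\mathbb E_U\varphi|>2\zeta\}$. Since $x_S$ and $x_T$ are independent under $\mu_j$,
$$\frac1N\sum_j|\mathbb E_j(g-\bar g)|\le2B\zeta+\frac{2B}N\sum_\pi\sum_{j\in J_\pi}\mu_j(\pi).\tag{5}$$
By (4), applied to the tree of Lemma 4, the inputs whose part $x_S$ is not typical for $j$ contribute $o(1)$ to the right side.

Let $p_{j,\pi}$ be the fraction of the set $A$ of $\pi$ that is typical for $j$. By (3), the typical part of $\pi$ has $\mu_j$-probability at most $U(\pi)\,p_{j,\pi}\,e^{D_S+\lambda+1}$. Since $N\ge e^{D-3\lambda-1}$, it suffices to show that
$$e^{4\lambda+2}\sum_\pi U(\pi)\,e^{-D_T}\sum_{j\in J_\pi}p_{j,\pi}=o(1).\tag{6}$$
We distinguish three kinds of pieces.

**Case** $U(\pi)<1/(sn^{\alpha+1})$. These pieces have total uniform probability at most $2n^{-\alpha-1}$. They contribute at most $2e^{4\lambda+2}Nn^{-\alpha-1}=o(1)$ to (6).

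**Case** $\pi$ is any other piece of type I. The function $\varphi$ has a decision tree of depth $|T|$, so Lemma 2 gives $|J_\pi|\le2e^{D_T+2\lambda}$. Counting the indices with $p_{j,\pi}>n^{-\kappa}$ separately by Lemma 3,
$$e^{-D_T}\sum_{j\in J_\pi}p_{j,\pi}\le(1+2e^{2\lambda})\,n^{-\kappa}.$$

**Case** $\pi$ is any other piece of type II. The expectations of $\varphi$ factorize, so each $j\in J_\pi$ changes the expectation of $\varphi_1$ or $\varphi_2$ by more than $\zeta$. Each factor has at most $|T|-\gamma n$ variables. By Lemma 2,
$$e^{-D_T}\sum_{j\in J_\pi}p_{j,\pi}\le e^{-D_T}|J_\pi|\le4e^{2\lambda-\gamma D}.$$

The last two bounds are $n^{-\Omega(1)}$, while $e^{4\lambda+2}=n^{o(1)}$ and $\sum_\pi U(\pi)=1$. This proves (6). ∎

### A.2 Theorem 2

*Proof.* Write $Z_j(x)=t\langle c_j,x\rangle$ for $0\le j\le N$. Let $f(x)=1$ if some $j\in[N]$ satisfies
$$Z_0(x)+Z_j(x)=2t\sum_{i:\,c_{j,i}=1}x_i\ \ge\ 2D-\lambda,$$
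and $f(x)=0$ otherwise. This is a disjunction of $N$ cardinality constraints. It has a Boolean circuit of polynomial size, and treating the gates as deterministic nodes of a Bayesian network gives the query $F_n$.

Under $U$, Chebyshev's inequality gives $\Pr[Z_0\ge\lambda]\le2D/\lambda^2=o(1)$. Since $\mathbb E_Ue^{Z_j}\le e^D$, we also have $\Pr[Z_j\ge2D-2\lambda]\le e^{-D+2\lambda}$. Hence
$$\mathbb E_Uf\le o(1)+Ne^{-D+2\lambda}=o(1).$$
Under $\mu_j$, the sum $Z_0+Z_j$ has mean $t\rho(\langle c_0,c_j\rangle+n)=2D+o(1)$, by Lemma 1(1). Its variance is at most $8D$. Chebyshev's inequality gives $\mathbb E_jf=1-o(1)$ for every $j\in[N]$.

Thus the average of $P_\theta[F_n]$ over the corners $rc_j$ exceeds its value at $0$ by $1-o(1)$. For the circuit, this difference is $o(1)$ by Lemma 5. The value error is therefore at least $1/2-o(1)$ at one of these $N+1$ points.

For the gradient, add a trainable variable $x_{n+1}$, and define $F'_{n+1}$ by $f'(x,1)=f(x)$ and $f'(x,-1)=1-f(x)$. Here we use the radius $r_\alpha$ for $n+1$ variables, which satisfies the assumption of Appendix A.1. We also run the construction with $\tau/2$, so that Lemma 5 covers the size bound (2) for $n+1$ variables.

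Set $\theta_{n+1}=0$. By (1), the true derivative with respect to $\theta_{n+1}$ is $(2\mathbb E_\theta f-1)/4$. It equals $-1/4+o(1)$ at the centre and $1/4-o(1)$ at every point $(rc_j,0)$.

The derivative of the circuit is $(\mathbb E_\theta g_+-\mathbb E_\theta g_-)/4$, where $g_\pm$ are its restrictions to $x_{n+1}=\pm1$. Restriction increases neither size nor height. By Lemma 5, the average of this derivative over the points $(rc_j,0)$ is within $o(1)$ of its value at the centre. The gradient error is therefore at least $1/4-o(1)$. ∎

### A.3 Theorem 3

*Proof.* Let $\nu=\mu_{\theta^\circ}$ and $M=K\xi^2/2$. Fix $\theta$ in the ball, and put $v=\theta-\theta^\circ$. With $\Phi(\theta)=\sum_i\ln(2\cosh(\theta_i/2))$, the density $L=\mu_\theta/\nu$ satisfies
$$\ln L(x)=\langle v,x\rangle/2-\Phi(\theta)+\Phi(\theta^\circ).$$
The Hessian of $\Phi$ is diagonal with entries at most $1/4$. Therefore
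$$\mathbb E_\theta\ln L=\Phi(\theta^\circ)-\Phi(\theta)+\langle v,\nabla\Phi(\theta)\rangle\le R^2/8.$$
Hoeffding's inequality gives $\mu_\theta(\ln L>R^2/8+y)\le e^{-2y^2/R^2}$ for $y\ge0$. Hence $\mu_\theta(L>M)\le\xi$, and so $\mathbb E_\nu[L-\min(L,M)]\le\xi$.

Round each $v_i$ to the nearest multiple $\tilde v_i$ of $\xi/n$, and set
$$\psi(x)=\min\big(M,\ e^{\langle\tilde v,x\rangle/2-\Phi(\theta)+\Phi(\theta^\circ)}\big).$$
This function is within a factor $e^{\xi/4}$ of $\min(L,M)$. Consequently,
$$\mathbb E_\nu|L-\psi|\le2\xi,\qquad \mathbb E_\nu\psi^2\le M\,\mathbb E_\nu\psi\le2M.\tag{7}$$

We maintain a list of rounded linear forms, initially empty. Let $g$ be the conditional expectation of $f$ under $\nu$, given the values of these forms. Suppose that $|\mathbb E_\theta(f-g)|>3\xi$ for some $\theta$ in the ball. Since $|f-g|\le1$, (7) gives $|\mathbb E_\nu[(f-g)\psi]|>\xi$.

Append $\langle\tilde v,x\rangle$ to the list, and let $g'$ be the new conditional expectation. As $\psi$ is a function of the new form, $\mathbb E_\nu[(g'-g)\psi]=\mathbb E_\nu[(f-g)\psi]$. Orthogonality and Cauchy–Schwarz give
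$$\mathbb E_\nu g'^2-\mathbb E_\nu g^2=\mathbb E_\nu(g'-g)^2>\frac{\xi^2}{2M}=\frac1K.$$
Since $0\le\mathbb E_\nu g^2\le1$, the process stops after at most $K$ steps. The final $g$ has value error at most $3\xi$ and takes values in $[0,1]$.

To compute $g$, read $x_1,\dots,x_n$ in order and remember the partial sum of each form. Each partial sum is a multiple of $\xi/n$ with absolute value at most $R\sqrt n+1$, so it takes at most $W$ values. Each of the $n+1$ layers thus has at most $W^K$ nodes. ∎

### A.4 Theorem 1

*Proof.* For $\alpha\ne1$, the lower bounds follow from Theorem 2, since $\tau$ is arbitrary. For $\alpha=1$, they follow because $s_n(\alpha)$ is nondecreasing in $\alpha$.

For the upper bounds, we first derive gradient accuracy from value accuracy. Let $\Delta(\theta)=\mathbb E_\theta(f-g)$ with $|f-g|\le1$. For a unit vector $u$, put $Y=\langle u,x-\mathbb E_\theta x\rangle/2$. Then $\mathbb E_\theta Y^2\le1/4$, and
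$$|\partial_u^2\Delta(\theta)|=\big|\mathbb E_\theta[(f-g)(Y^2-\mathbb E_\theta Y^2)]\big|\le1/2.$$
If $|\Delta|\le\eta^2/2$ at $\theta\pm\eta u$, Taylor's formula gives $2\eta|\partial_u\Delta(\theta)|\le\eta^2+\eta^2/2$. It thus suffices to achieve value error $\eta^2/2$ within Euclidean distance $\eta$ of the box. The gradient error on the box is then at most $\eta$, even in Euclidean norm. We take $\xi=\eta^2/6$.

**Case** $\alpha\le1$. Apply Theorem 3 with $R=r_\alpha\sqrt n+\eta$. Then $K=n^{\alpha+o(1)}$ and $W=n^{O(1)}$, so the logarithm of the size is at most $n^{\alpha+o(1)}$.

**Case** $\alpha\ge1$. Fix $0<\tau<1/\alpha$, and put $k=\lfloor(1/\alpha-\tau)n\rfloor$. Build a complete decision tree on the first $n-k$ variables. At each of its leaves, apply Theorem 3 to the residual query with $R=r_\alpha\sqrt k+\eta$. Now $K=n^{1-\alpha\tau+o(1)}$, so each residual diagram has size $2^{o(n)}$.

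The error of the whole circuit is a convex combination of the residual errors. It is therefore at most $\eta^2/2$ within distance $\eta$ of the box. The size is at most $2^{(1-1/\alpha+\tau+o(1))n}$, and $\tau$ is arbitrary. ∎

## B Circuits of Unbounded Height

We prove the claim of Section 4 by the likelihood-ratio method [13]. Fix a query, a centre $\theta^\circ$, and $r,\eta\in(0,1]$. Put $\nu=\mu_{\theta^\circ}$, $\xi=\eta r/6$ and $K=\lceil(n+1)e^{4rn}/\xi^2\rceil$. Draw $x^1,\dots,x^K$ independently from $\nu$, and define
$$g(x)=\frac{f(x)\,|\{k:x^k=x\}|}{K\,\nu(x)}.$$
This function is nonzero on at most $K$ inputs, so it has a decision tree of size $O(nK)$.

On the box of radius $2r$, we have $\mu_\theta/\nu\le e^{2rn}$. Thus $\mathbb E_\theta g$ is an average of $K$ independent variables in $[0,e^{2rn}]$ with mean $P_\theta[F]$. By Hoeffding's inequality and a union bound, some sample has error at most $\xi$ at all $2^n$ corners of this box. The error $\Delta$ is affine in each $w_i$, so the bound extends to the whole box.

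Now let $\theta$ lie in the box of radius $r$. Increasing $\theta_i$ by $r$ increases $w_i$ by at least $re^{-r}w_i(1-w_i)$, and changes $\Delta$ by at most $2\xi$. Since $\Delta$ is affine in $w_i$,
$$\left|\frac{\partial\Delta}{\partial\theta_i}\right|\le\frac{2\xi e^r}{r}\le\eta.$$
For $r=r_\alpha$, with $\alpha$ and $\eta$ fixed, the size is $2^{O(\sqrt{n\ln n})}$. ∎
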